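\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\density}[1]{| #1 \rangle\!\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\trnorm}[1]{\left\| #1 \right\|_{\mathrm{tr}}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\support}{supp}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\sD}{{\mathsf D}}
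\newcommand{\sS}{{\mathsf S}}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\rI}{{\mathrm I}}
\newcommand{\Ktr}{K^{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}

\title{{\bf The optimal Quantum Substate Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose two finite dimensional quantum states~$\rho,\sigma$ have
  observational divergence, or relative entropy, at most~$d$ nats. The
  Quantum Substate Theorem provides a state~$\rho' \preceq
  \kappa\sigma$ that has fidelity at least~$1-\eps$ with~$\rho$,
  where~$\kappa$ is of order~$e^x$ and~$x = d/\eps$. We determine the
  best possible~$\kappa$ exactly, under either hypothesis, for all~$d
  > 0$ and~$\eps \in (0,1)$. For fixed~$d$ and~$\eps \to 0$, it is
  asymptotic to~$e^{x-3}/x$ for observational divergence and
  to~$e^{x-1}/x^2$ for relative entropy. If~$\rho'$ need only be
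  within trace distance~$\sqrt{\eps}$ of~$\rho$, then in the same
  limit the best factors are asymptotic to~$e^{x-3}/x$ and~$d\,
  e^{x-2}/x^3$. The last of these rests on a reduction of smoothing in
  trace distance to direct sums of qubits. Finally, the fidelity
  bounds hold for channels and interactive strategies in a
  post-selected form, at the cost of a
  factor~$(1+\sqrt{\eps})/(1-\sqrt{\eps})$ for any number of rounds.
\end{abstract}

\section{The optimal Quantum Substate Theorem}
\label{sec-substate}

Let~$\rho,\sigma$ be quantum states on a finite dimensional Hilbert
space~$\cH$. We assume throughout that~$\support(\rho) \subseteq
\support(\sigma)$. If~$\rho \preceq \kappa\sigma$ in the L\"owner
order, then~$\rho$ is a \emph{substate\/} of~$\sigma$: it occurs with
weight~$1/\kappa$ in a convex decomposition of~$\sigma$. A party who
holds a purification of~$\sigma$ can then steer it to~$\rho$ with
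probability~$1/\kappa$, and knows when the attempt has worked.

This probability may be much larger if an approximation to~$\rho$ is
acceptable. We measure the quality of an approximation by fidelity or
by trace distance,
\[
\sF(\rho,\rho') = \trnorm{\sqrt{\rho}\sqrt{\rho'}}^2 \enspace,
\qquad
\sT(\rho,\rho') = \tfrac12 \trnorm{\rho-\rho'} \enspace,
\]
which are related by~$\sT \le \sqrt{1-\sF}$. For~$\eps \in (0,1)$,
take the least~$\kappa$ for which some state~$\rho' \preceq
\kappa\sigma$ has~$\sF(\rho,\rho') \ge 1-\eps$. Its logarithm is the
\emph{smooth relative min-entropy\/}, also called the smooth
max-relative entropy~\cite{Renner05,Datta09}. All logarithms in this
article are natural.

The Quantum Substate Theorem of Jain, Radhakrishnan, and
Sen~\cite{JRS02,JRS09} bounds this quantity independently of the
dimension. Its uses range from privacy in communication
protocols~\cite{JRS09} to chain rules for smooth
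entropies~\cite{MD24}. The hypothesis is a bound on either the
relative entropy~$\sS(\rho\|\sigma) = \tr \rho(\ln\rho - \ln\sigma)$
or the following quantity. By a \emph{test\/} we mean an operator~$M$
with~$0 \preceq M \preceq \rI$.

\begin{definition}[Observational divergence~\cite{JRS02}]
$\sD(\rho\|\sigma)$ is the supremum of~$(\tr M\rho) \ln \frac{\tr
M\rho}{\tr M\sigma}$ over tests~$M$ with~$\tr M\sigma \ne 0$.
\end{definition}

\begin{definition}[Optimal factors]
For~$d > 0$ and~$\eps \in (0,1)$, let~$K_\sD(d,\eps)$ be the
least~$\kappa \ge 1$ such that, in every finite dimension,
$\sD(\rho\|\sigma) \le d$ implies the existence of a state~$\rho'
\preceq \kappa\sigma$ with~$\sF(\rho,\rho') \ge 1-\eps$.
Define~$K_\sS(d,\eps)$ in the same way from the
hypothesis~$\sS(\rho\|\sigma) \le d$. Define~$\Ktr_\sD \le K_\sD$
and~$\Ktr_\sS \le K_\sS$ by asking only for~$\sT(\rho,\rho') \le
\sqrt{\eps}$.
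\end{definition}

We write~$x = d/\eps$. Jain and Nayak~\cite[Theorem~1]{JN12} proved
that~$K_\sD \le e^x/(1-\eps)$. Anshu, Berta, Jain, and
Tomamichel~\cite{ABJT19} extended their method to other divergences.
The strongest form of the theorem that we know of is due to Regula,
Lami, and Datta~\cite[Theorem~12 and Corollary~20]{RLD25}, and gives
\begin{equation}
\label{eq-known}
K_\sD \le e^x \enspace, \qquad K_\sS \le m(\eps)\, e^x \enspace,
\qquad \text{where } m(t) = (1-t)^{-(1-t)/t} \enspace.
\end{equation}
Since~$\ln m(t) = 1 - \sum_{i \ge 1} t^i/(i(i+1))$, the function~$m$
decreases continuously from~$e$ to~$1$ on~$[0,1]$.

We compute~$K_\sD$ and~$K_\sS$ exactly. To describe their growth, we
use the following limit:
\begin{equation}
\label{eq-limit}
x \to \infty, \quad \text{with $d$ bounded away from $0$ and $\eps$
bounded away from $1$.} \tag{L}
\end{equation}
It covers both small error at fixed divergence and large divergence at
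fixed error. The notation~$a \sim b$ means~$a/b \to 1$.

\begin{theorem}
\label{thm-obs}
Let~$d > 0$ and~$\eps \in (0,1)$. For~$t,\tau \in (0,1]$, put
\[
u(t) = \Big(1+\frac dt\Big) e^{-d/t} , \qquad
k(\tau) = \frac{e^{d/\tau}}{1 - d + d/\tau} , \qquad
f(\tau) = k(\tau) \left( \int_0^1 \sqrt{u(\min\set{t,\tau})}\, dt
\right)^2 .
\]
If~$f(1) < 1-\eps$, then~$K_\sD(d,\eps) = k(\tau)$, where~$\tau$ is
the largest solution of~$f(\tau) = 1-\eps$. Otherwise~$K_\sD(d,\eps) =
\max\set{1, (1-\eps)e^d/f(1)}$. In the limit~\eqref{eq-limit},
\[
K_\sD(d,\eps) \quad \sim \quad \frac{e^{x-3}}{(1-\eps)\,x} \enspace.
\]
\end{theorem}

For relative entropy, distributions on two points are the worst case.
Let~$\sS(t\|r)$ denote the relative entropy of~$(1-t,t)$ with respect
to~$(1-r,r)$, and for~$t \in [\eps,1]$ let
\[
g(t) \;=\; \left( \sqrt{t(1-\eps)} - \sqrt{\eps(1-t)} \right)^2
\;=\; \sin^2\big( \arcsin\sqrt t - \arcsin\sqrt\eps \,\big) \enspace.
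\]

\begin{theorem}
\label{thm-rel}
For all~$d > 0$ and~$\eps \in (0,1)$,
\[
K_\sS(d,\eps) \quad = \quad \max\Bigg\{ 1, \;
\sup_{\substack{t \in [\eps,1],\ r \in (0,1) \\ \sS(t\|r) \le d}}
\frac{g(t)}{r} \Bigg\}
\quad \le \quad \frac{4\, e^{x-1}}{(1-\eps)\,x^2} \enspace.
\]
In the limit~\eqref{eq-limit},
$\displaystyle K_\sS(d,\eps) \sim \frac{m(\eps)\,
e^{x-2}}{(1-\eps)\,x^2}$.
\end{theorem}

The substate theorem was first stated for trace distance. In that
metric we obtain the optimal factors up to~$1+o(1)$.

\begin{theorem}
\label{thm-trace}
In the limit~\eqref{eq-limit},
\[
\Ktr_\sS(d,\eps) \quad \sim \quad
\frac{\eps\, e^{x-2}}{(1-\eps)\,x^2} \enspace.
\]
If in addition~$\eps \to 0$, then~$\Ktr_\sD(d,\eps) \sim e^{x-3}/x$.
\end{theorem}

For fixed~$d$ and~$\eps \to 0$, the results compare
with~\eqref{eq-known} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
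Hypothesis & Bound~\eqref{eq-known} & Optimum, fidelity
& Optimum, trace distance \\ \hline
$\sD(\rho\|\sigma) \le d$ & $e^x$ & $e^{x-3}/x$ & $e^{x-3}/x$ \\
$\sS(\rho\|\sigma) \le d$ & $e^{x+1}$ & $e^{x-1}/x^2$
& $d\,e^{x-2}/x^3$
\end{tabular}
\end{center}
Thus the leading term~$d/\eps$ of~$\ln\kappa$ in the earlier bounds
cannot be lowered. The success probability~$1/\kappa$ improves by a
factor of order~$x$, $x^2$, or~$x^3$, and no further.

Part of this gain can be extracted from~\cite[Theorem~5]{RLD25}, by
which~$\kappa = \gamma/(1-\eps)$ suffices
whenever~$\tr(\rho-\gamma\sigma)_+ \le \eps$. Here~$(\cdot)_+$ denotes
the positive part. If~$\sD(\rho\|\sigma) \le d$, this trace is at
most~$\sup_t t(1-\gamma e^{-d/t})$, and it follows that~$K_\sD \le
e^{x-1}/((1-\eps)x)$. This is larger than the optimum by a
factor~$e^2$ in the limit. For relative entropy that route misses the
optimal order, since the two-point distributions with~$t =
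\eps(1+1/x)$ and~$r = te^{-d/t}$ force~$\gamma \ge e^{x-1}/(x+1)$.
Gour~\cite{Gour26a} has found optimal bounds on the \emph{measured\/}
version of trace distance smoothing in terms of R\'enyi divergences.
That quantity is different from the ones above.
Corollary~\ref{cor-renyi} gives the analogous optimal bound for
fidelity.

In Section~\ref{sec-obs} we sharpen the minimax argument
of~\cite{JN12} so that it loses nothing, and then identify a classical
pair that is extremal for observational divergence. In
Section~\ref{sec-rel} we compress an arbitrary pair of distributions
to two points by matching moments. For trace distance, classical
distributions no longer suffice, and we show in
Section~\ref{sec-trace} that direct sums of qubits do.
Section~\ref{sec-process} carries the fidelity bounds over to
interactive processes.

\section{A proof based on an extremal classical pair}
\label{sec-obs}

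In this section we prove Theorem~\ref{thm-obs}. Here and later we use
standard properties of fidelity, trace distance, and relative entropy,
in particular their monotonicity under channels, the concavity
of~$\sqrt{\sF}$, and the Uhlmann theorem~\cite{Watrous18}. We also use
the following minimax theorem.

\begin{theorem}[Sion~\cite{Sion58}]
\label{thm-minimax}
Let~$A_1,A_2$ be non-empty convex subsets of finite dimensional real
vector spaces, with~$A_1$ compact. If a real function~$h$ on~$A_1
\times A_2$ is continuous, convex in its first argument, and concave
in its second, then~$\min_{a_1} \sup_{a_2} h = \sup_{a_2} \min_{a_1}
h$.
\end{theorem}

We begin with the classical problem. The \emph{likelihood ratio\/} of
distributions~$p,q$ is the random variable~$U$ that equals~$q_i/p_i$
with probability~$p_i$. Note that~$\E U \le 1$. For any bounded random
variable~$U \ge 0$ and any~$\kappa \ge 1$, define
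\[
B_\kappa(U) \quad = \quad
\sup\set{ \E V \;:\; 0 \le V \le \sqrt{\kappa U}, \ \E V^2 \le 1 }
\enspace.
\]
For a likelihood ratio, this is the maximum of~$\sum_i \sqrt{p_i
p_i'}$ over distributions~$p' \le \kappa q$. To see this,
substitute~$p_i' = p_i V_i^2$, and note that any missing mass can be
added while staying below~$\kappa q$. As is usual in classical
smoothing (see, e.g., \cite{Gour26a}), the optimizer is a truncation.

\begin{lemma}
\label{lem-clip}
If~$\kappa\, \E U \le 1$, then~$V = \sqrt{\kappa U}$ is optimal.
If~$\kappa\, \E U \ge 1$, then~$V = \min\{s,\sqrt{\kappa U}\}$ is
optimal, where~$s$ is chosen so that~$\E V^2 = 1$. In both cases
\begin{equation}
\label{eq-dual}
B_\kappa(U) \quad = \quad \inf_{s > 0}\;
\frac{1 + s^2 - \E (s - \sqrt{\kappa U})_+^2}{2s} \enspace.
\end{equation}
\end{lemma}
\begin{proof}
For any feasible~$V$ and any~$s > 0$,
\[
2s\, \E V \;=\; s^2 + \E V^2 - \E(s-V)^2
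\;\le\; s^2 + 1 - \E(s-\sqrt{\kappa U})_+^2 \enspace.
\]
In the second case the stated~$s$ exists by continuity, and we have
equality. In the first case the fraction in~\eqref{eq-dual} tends
to~$\E\sqrt{\kappa U}$ as~$s \to \infty$.
\end{proof}

The next lemma says that the quantum problem has the same value as the
hardest classical problem obtained from it by a measurement. The idea
of fixing a test and measuring in its eigenbasis is from~\cite{JN12}
(see also~\cite{ABJT19}). Those works project onto a set of outcomes,
whereas we rescale the amplitude of each outcome.

\begin{lemma}
\label{lem-measure}
For~$\kappa \ge 1$, the maximum of~$\sqrt{\sF(\rho,\rho')}$ over
states~$\rho' \preceq \kappa\sigma$ equals~$\inf B_\kappa(U)$. The
infimum is over orthonormal bases~$(v_i)$ of~$\cH$, and~$U$ is the
likelihood ratio of~$p_i = \bra{v_i}\rho\ket{v_i}$ and~$q_i =
\bra{v_i}\sigma\ket{v_i}$.
\end{lemma}
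\begin{proof}
Let~$b$ be the infimum. The maximum is at most~$b$ by monotonicity of
fidelity.

For the converse, fix a basis and write a purification of~$\rho$
as~$\sum_i \sqrt{p_i}\, \ket{w_i}\ket{v_i}$ with unit vectors~$w_i$.
Given a distribution~$p'$, let~$\rho'$ be the reduced state of~$\sum_i
\sqrt{p_i'}\, \ket{w_i}\ket{v_i}$ on~$\cH$. Then
\begin{equation}
\label{eq-lift}
\bra{v_i}\rho'\ket{v_i} = p_i' \quad \text{for all } i, \qquad
\sqrt{\sF(\rho,\rho')} \;\ge\; \sum_i \sqrt{p_i p_i'} \enspace.
\end{equation}
Apply this to an eigenbasis of a test~$M$ and an optimal~$p' \le
\kappa q$. We get a state with~$\sF(\rho,\rho') \ge b^2$ and~$\tr
M(\rho' - \kappa\sigma) \le 0$. The states with~$\sF(\rho,\rho') \ge
b^2$ form a compact convex set. By Theorem~\ref{thm-minimax}, one of
them satisfies the last inequality for all tests~$M$, that is,
$\rho' \preceq \kappa\sigma$.
\end{proof}

The function~$u$ in Theorem~\ref{thm-obs} is increasing, as~$u'(t) =
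d^2 t^{-3} e^{-d/t}$, and~$\int_0^t u = t e^{-d/t}$.
Hence~$\sD(\rho\|\sigma) \le d$ if and only if
\begin{equation}
\label{eq-tests}
\tr M\sigma \quad \ge \quad \int_0^{\tr M\rho} u(t)\, dt
\qquad \text{for all tests } M \enspace.
\end{equation}
We regard~$u$ as a random variable on~$(0,1]$ with the uniform
measure. It turns out to be the worst likelihood ratio for all values
of~$\kappa$ at once. The proof is a majorization argument of the
familiar Hardy--Littlewood--P\'olya type.

\begin{lemma}
\label{lem-compare}
If~$\sD(\rho\|\sigma) \le d$, then~$B_\kappa(U) \ge B_\kappa(u)$ for
every~$\kappa \ge 1$ and every~$U$ as in Lemma~\ref{lem-measure}.
\end{lemma}
\begin{proof}
Given~$r > 0$, let~$A = \set{i : q_i < r p_i}$ and~$t = p(A)$.
By~\eqref{eq-tests},
\[
\E(r-U)_+ \;=\; rt - q(A) \;\le\; \int_0^t (r-u)
\;\le\; \E(r-u)_+ \enspace.
\]
Taylor's formula at the point~$s^2/\kappa$ gives, for~$a > 0$,
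\[
(s-\sqrt{\kappa a})_+^2 \quad = \quad \int_0^{s^2/\kappa} (r-a)_+\,
\frac{s\sqrt\kappa}{2 r^{3/2}}\, dr \enspace.
\]
So~$\E(s-\sqrt{\kappa U})_+^2 \le \E(s-\sqrt{\kappa u})_+^2$ for
all~$s$, and the claim follows from~\eqref{eq-dual}.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-obs}}
We first show that
\begin{equation}
\label{eq-KD}
K_\sD(d,\eps) \quad = \quad
\min\set{ \kappa \ge 1 \;:\; B_\kappa(u)^2 \ge 1-\eps } \enspace.
\end{equation}
Every~$\kappa$ in this set suffices, by Lemmas~\ref{lem-measure}
and~\ref{lem-compare}. For the converse, take diagonal states with
entries
\[
p_0 = 0, \quad q_0 = 1-e^{-d}, \qquad
p_i = \frac1n, \quad q_i = \int_{(i-1)/n}^{i/n} u
\qquad (1 \le i \le n) \enspace.
\]
The diagonal of a test~$M$ defines a step function~$0 \le \xi \le 1$
with~$\int \xi = \tr M\rho$ and~$\int \xi u \le \tr M\sigma$.
Since~$u$ is increasing, \eqref{eq-tests} holds. The likelihood
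ratios~$U_n$, viewed as step functions, converge uniformly to~$u$.
So~$\limsup_n B_\kappa(U_n) \le B_\kappa(u)$ by~\eqref{eq-dual}, and
any~$\kappa$ outside the set fails for large~$n$.

Next we evaluate~$B_\kappa(u)$. We have
\[
\int_0^1 u(\min\set{t,\tau})\, dt
\;=\; \tau e^{-d/\tau} + (1-\tau)\, u(\tau) \;=\; 1/k(\tau) \enspace.
\]
In particular, $k$ decreases continuously from~$\infty$ to~$e^d$, and
$f$ is continuous with~$f(\tau) \ge (1-\tau)^2$. Lemma~\ref{lem-clip}
with~$s^2 = k(\tau) u(\tau)$ gives~$B_{k(\tau)}(u)^2 = f(\tau)$.
For~$\kappa \le e^d$, the same lemma gives~$B_\kappa(u)^2 = \kappa
e^{-d} f(1)$. Together with~\eqref{eq-KD}, this proves the exact
formula.

For the limit, put~$y = d/\tau$. The substitution~$d/t = y + r$ and
dominated convergence show that, as~$y \to \infty$,
\begin{equation}
\label{eq-integrals}
\int_0^\tau \!\sqrt{\frac{u(t)}{u(\tau)}}\, dt
= \frac\tau y \int_0^\infty \!\sqrt{\frac{1+y+r}{1+y}}\,
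\frac{y^2 e^{-r/2}}{(y+r)^2}\, dr
= (2+o(1)) \frac\tau y ,
\qquad
\int_0^\tau \!\frac{u(t)}{u(\tau)}\, dt = \frac{\tau}{1+y} .
\end{equation}
Take~$y = x-c$ for a constant~$c$. Then~$\tau = \eps x/(x-c)$ is
eventually bounded away from~$1$, and
\[
1 - f(\tau)
\;=\; 1 - \frac{\big(1-\tau + (2+o(1))\tau/y\big)^2}
               {1-\tau + \tau/(1+y)}
\;=\; \tau - (3+o(1))\frac\tau y
\;=\; \eps \Big( 1 + \frac{c-3+o(1)}{x} \Big) \enspace.
\]
Thus eventually~$K_\sD \le k(\tau)$ if~$c < 3$, and~$K_\sD > k(\tau)$
if~$c > 3$. Since~$k(\tau) \sim e^{x-c}/((1-\eps)x)$, we are done.
\end{proofof}

\section{A proof based on moment matching}
\label{sec-rel}

In this section we prove Theorem~\ref{thm-rel}. By
Lemma~\ref{lem-clip}, the optimal fidelity is determined by two
moments of a truncated random variable~$V$. We replace~$V$ by a
two-valued variable with the same moments, as in Gauss--Radau
quadrature, and show that relative entropy does not increase.
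Gour~\cite{Gour26a} obtains two-point extremizers for smoothing in
total variation by a related procedure of splitting and merging
outcomes. Our argument applies to R\'enyi divergences as well.

\begin{lemma}
\label{lem-two}
Let~$\chi(a) = -\ln a$, or let~$\chi(a) = a^{1-\alpha}$ with~$\alpha >
1$. Let~$U > 0$ be a likelihood ratio and~$\kappa \ge 1$, and
suppose~$B_\kappa(U)^2 < 1-\eps$. Then there are~$t \in (\eps,1]$
and~$r \in (0,1)$ such that
\[
\kappa r < g(t) \qquad \text{and} \qquad
t\, \chi\Big(\frac rt\Big) + (1-t)\, \chi\Big(\frac{1-r}{1-t}\Big)
\;\le\; \E \chi(U) \enspace,
\]
where the second summand is zero if~$t = 1$.
\end{lemma}
\begin{proof}
The function~$\chi$ is convex and decreasing. The
function~$\varphi(a) = \chi(a^2/\kappa)$ is convex, and~$\varphi''' <
0$. If~$\kappa\, \E U \le 1$, take~$t = 1$ and~$r = (\E\sqrt U)^2$.
Then~$\kappa r = B_\kappa(U)^2 < g(1)$, and~$\chi(r) \le \E\chi(U)$ by
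convexity of~$\varphi$.

Otherwise, let~$V = \min\{s,\sqrt{\kappa U}\}$ be the optimizer,
with~$\E V^2 = 1$. It is not constant, since~$\E V < 1$. Define
\[
t = \frac{(\E(s-V))^2}{\E(s-V)^2} \enspace, \qquad
v = s - \frac{\E(s-V)^2}{\E(s-V)} \enspace, \qquad
r = \frac{t v^2}{\kappa} \enspace.
\]
We have~$0 < v < s$ because~$0 < V \le s$, and~$0 < t \le \Pr[V < s]$
by the Cauchy--Schwarz inequality. A variable that equals~$v$ with
probability~$t$, and~$s$ otherwise, has the same first two moments
as~$V$. So~$tv^2 + (1-t)s^2 = 1$, which implies~$v \le 1$ and~$\kappa
r \le t$. Moreover,
\[
B_\kappa(U) \;=\; tv + (1-t)s
\;=\; \sqrt{t \kappa r} + \sqrt{(1-t)(1-\kappa r)}
\;=\; \cos\big( \arcsin\sqrt t - \arcsin\sqrt{\kappa r}\, \big)
\enspace.
\]
As this is less than~$\sqrt{1-\eps}$, we get~$t > \eps$ and~$\kappa r
< g(t)$.

Let~$Q$ be the quadratic polynomial that agrees with~$\varphi$ at~$v$
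and~$s$, and has~$Q'(v) = \varphi'(v)$. For~$0 < a \le s$, the
remainder formula for Hermite interpolation gives~$\varphi(a) - Q(a) =
\frac16 \varphi'''(\zeta)(a-v)^2(a-s) \ge 0$, for some~$\zeta > 0$.
Therefore
\[
\E\varphi(V) \;\ge\; \E Q(V) \;=\; t\varphi(v) + (1-t)\varphi(s)
\enspace.
\]
Put~$c = s^2/\kappa$. The variable~$\max\set{U,c}$ equals~$c$ with
probability at least~$t$. Its distribution is thus a mixture of the
constant~$c$, with weight~$t$, and a positive variable~$Z$, with
weight~$1-t$. Since~$\chi(U) = \varphi(V) + \chi(\max\set{U,c}) -
\chi(c)$ and~$U = V^2/\kappa + \max\set{U,c} - c$, we obtain
\[
\E\chi(U) \;\ge\; t\,\chi(r/t) + (1-t)\,\E\chi(Z) \enspace, \qquad
r + (1-t)\,\E Z \;=\; \E U \;\le\; 1 \enspace.
\]
The lemma follows because~$\chi$ is convex and decreasing.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-rel}}
Suppose~$\kappa \ge 1$ fails for a pair with~$\sS(\rho\|\sigma) \le
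d$. By Lemma~\ref{lem-measure}, some basis has~$B_\kappa(U)^2 <
1-\eps$, and~$\E[-\ln U] \le d$ by monotonicity of relative entropy.
Lemma~\ref{lem-two} yields~$t,r$ with~$\sS(t\|r) \le d$ and~$\kappa <
g(t)/r$. Conversely, take~$\rho = \diag(1-t,t)$ and~$\sigma =
\diag(1-r,r)$. By monotonicity of fidelity, $\sF(\rho,\rho') \ge
1-\eps$ implies~$\bra1\rho'\ket1 \ge g(t)$, so this pair
requires~$\kappa \ge g(t)/r$. This proves the exact formula.

To estimate the supremum, note that~$\sS(t\|r) \le d$
implies~$t\ln(t/r) + (1-t)\ln(1-t) \le d$, that is, $t/r \le m(t)\,
e^{d/t}$. Put~$\bar x = (1-\eps)x$, and parametrize~$t \in [\eps,1]$
by~$w \in [0,1]$ as follows:
\begin{equation}
\label{eq-w}
w = 1 - \sqrt{\frac{\eps(1-t)}{t(1-\eps)}} \enspace, \qquad
\text{so that} \quad \frac{g(t)}{t} = (1-\eps)w^2 , \quad
\frac dt = x - \bar x w(2-w) \enspace.
\end{equation}
With~$a = \bar x w$ and~$m(t) \le m(\eps)$, we get
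\[
\frac{g(t)}{r} \quad \le \quad
\frac{m(\eps)\, e^x}{(1-\eps)\, x^2} \cdot a^2 e^{-a(2 - a/\bar x)}
\enspace.
\]
The last factor is at most~$a^2 e^{-a} \le 4e^{-2}$. This gives the
explicit bound, since~$m(\eps) \le e$ and~$4e^{x-1}/x^2 > 1$. In the
limit~\eqref{eq-limit}, the last factor converges to~$a^2 e^{-2a}$
uniformly on bounded intervals. As it is dominated by~$a^2 e^{-a}$,
its maximum tends to~$e^{-2}$.

For a matching lower bound, choose~$t$ so that~$w = 1/\bar x$.
By~\eqref{eq-w},
\begin{equation}
\label{eq-t}
t \sim \eps \enspace, \qquad d/t = x - 2 + o(1) \enspace, \qquad
g(t) = \frac{t}{(1-\eps)\,x^2} \enspace.
\end{equation}
Fix~$\eta > 0$ and let~$r = t e^{\eta - d/t}/m(t)$. Then~$r = o(t)$,
so~$\sS(t\|r) = d - \eta t - (1-t)\ln(1-r)$ is eventually at most~$d$.
Also~$g(t)/r \sim m(\eps) e^{x-2-\eta}/((1-\eps)x^2)$, and~$\eta$ is
arbitrary.
\end{proofof}

The same lemmas give the best constant for the sandwiched R\'enyi
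divergence
\[
\sS_\alpha(\rho\|\sigma) \quad = \quad \frac{1}{\alpha-1} \ln \tr
\big( \sigma^{\frac{1-\alpha}{2\alpha}} \rho\,
\sigma^{\frac{1-\alpha}{2\alpha}} \big)^\alpha \enspace,
\qquad \alpha > 1 \enspace,
\]
which is monotone under channels~\cite{Beigi13}. The constant
in~\cite[Corollary~14]{RLD25} is~$\eps^{-1/(\alpha-1)}$.

\begin{corollary}
\label{cor-renyi}
Let~$\alpha > 1$, $\eps \in (0,1)$, and~$c = \max_{t \in [\eps,1]}
g(t)\, t^{-\alpha/(\alpha-1)}$. For all~$\rho,\sigma$ there is a
state~$\rho' \preceq \max\{1, c\, e^{\sS_\alpha(\rho\|\sigma)}\}\,
\sigma$ with~$\sF(\rho,\rho') \ge 1-\eps$. No smaller constant~$c$ has
this property.
\end{corollary}
\begin{proof}
If~$\kappa \ge 1$ fails, Lemmas~\ref{lem-measure} and~\ref{lem-two}
give~$t,r$ with~$\kappa < g(t)/r$ and~$t^\alpha r^{1-\alpha} \le
e^{(\alpha-1)\sS_\alpha}$. Hence~$\kappa < c\, e^{\sS_\alpha}$. For
optimality, use the diagonal pair from the preceding proof with the
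maximizing~$t$. It requires~$\kappa \ge g(t)/r$,
while~$e^{\sS_\alpha} \sim t^{\alpha/(\alpha-1)}/r$ as~$r \to 0$.
\end{proof}

\section{A proof based on a reduction to qubits}
\label{sec-trace}

In this section we prove Theorem~\ref{thm-trace}. The role of
Lemma~\ref{lem-measure} is taken by a reduction to \emph{qubit-block
channels\/}. These are channels whose outputs are all block diagonal
with respect to one orthogonal decomposition into subspaces of
dimension at most two. We use Jordan's lemma~\cite{Jordan75}: any two
orthogonal projections on a finite dimensional space are block
diagonal with respect to a common decomposition of this kind.

\begin{lemma}
\label{lem-qubits}
Let~$\kappa \ge 1$ and~$\delta \ge 0$, and suppose~$\sT(\rho,\rho') >
\delta$ for all states~$\rho' \preceq \kappa\sigma$. Then there is a
qubit-block channel~$\Phi$ such that~$\sT(\Phi(\rho),\omega) > \delta$
for all states~$\omega \preceq \kappa\,\Phi(\sigma)$.
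\end{lemma}
\begin{proof}
Trace distance is the maximum of~$\tr P(\rho-\rho')$ over tests~$P$.
By Theorem~\ref{thm-minimax}, a single test~$P$ satisfies~$\tr
P(\rho-\rho') > \delta$ for all states~$\rho' \preceq \kappa\sigma$.
After an isometric embedding of~$\cH$ (a Naimark dilation), we may
assume that~$P$ is a projection. The embedding creates no new states
below~$\kappa\sigma$. Theorem~\ref{thm-minimax}, applied to~$\tr
P\rho' + \tr Y(\kappa\sigma - \rho')$ with~$\rho'$ ranging over all
states, gives
\[
\max_{\text{states } \rho' \preceq \kappa\sigma} \tr P\rho'
\quad = \quad \inf_{Y \succeq 0}
\big( \lambda_{\max}(P-Y) + \kappa \tr Y\sigma \big) \enspace.
\]
So there are~$Y \succeq 0$ and a real~$\mu$ such that~$H = P - \mu\rI$
satisfies
\begin{equation}
\label{eq-witness}
H \preceq Y \enspace, \qquad
\tr H\rho - \kappa \tr Y\sigma > \delta \enspace.
\end{equation}
Increasing~$\mu$ slightly, we may assume that~$H$ is invertible.

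We now lower~$Y$, by a construction used by Ando~\cite{Ando99} in the
study of the L\"owner order. Let~$C = Y + (Y-H)$. A vector in the
kernel of~$C$ is annihilated by both summands, and hence by~$H$.
So~$C \succ 0$. Since~$C \succeq \pm H$, the operator~$G = C^{-1/2} H
C^{-1/2}$ has norm at most~$1$, and thus~$G_+ \preceq (\rI+G)/2$. It
follows that~$Y' = C^{1/2} G_+ C^{1/2}$ satisfies
\[
0 \preceq Y' \preceq Y \enspace, \qquad H \preceq Y' \enspace, \qquad
Y' H^{-1} Y' = Y' \enspace.
\]
Let~$\Pi$ project onto the support of~$Y'$. Multiplying the last
identity on both sides by the pseudo-inverse of~$Y'$ shows that this
pseudo-inverse equals~$\Pi H^{-1} \Pi$. Therefore~$H$ and~$Y'$ are
both block diagonal in the Jordan decomposition for~$P$ and~$\Pi$.

Let~$\Phi$ erase the off-diagonal blocks of this decomposition. For
any state~$\omega \preceq \kappa\,\Phi(\sigma)$, we have~$\tr H\omega
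\le \tr Y'\omega \le \kappa \tr Y'\sigma \le \kappa \tr Y\sigma$.
By~\eqref{eq-witness},
\[
\sT(\Phi(\rho),\omega) \;\ge\; \tr P(\Phi(\rho)-\omega)
\;=\; \tr H\rho - \tr H\omega \;>\; \delta \enspace.
\]
\end{proof}

Next we bound the smoothing error in one block by a linear function of
its relative entropy, so that the bounds can be added over blocks. The
point of the proof is that a block for which this is nearly tight must
be nearly pure, and purity costs additional relative entropy. In the
following lemma~$\sigma$ need not have unit trace,
and~$\sS(\rho\|\sigma)$ is given by the same formula as before.

\begin{lemma}
\label{lem-block}
Fix~$\eta, c_0 > 0$ and~$\eps_0 < 1$. The following holds for all
sufficiently large~$\lambda = \ln\kappa$ and all~$\eps \in
[c_0/\lambda, \eps_0]$. Let~$\rho$ be a qubit state, let~$\sigma
\succeq 0$ satisfy~$\support(\rho) \subseteq \support(\sigma)$, and
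put
\[
T = \min\set{ \tr(\rho-\rho')_+ : 0 \preceq \rho' \preceq
\kappa\sigma,\ \tr\rho' \le 1 } , \qquad
\Lambda = \lambda + 2\ln\lambda + 2 + \ln\frac{1-\eps}{\eps} - \eta
\enspace.
\]
Then
\[
\Delta \;:=\; \sS(\rho\|\sigma) + (1-\eps)(\tr\sigma - 1)
\quad \ge \quad \Lambda\, (2\sqrt\eps\, T - \eps) \enspace.
\]
\end{lemma}
\begin{proof}
Suppose there is a sequence of counterexamples with~$\lambda \to
\infty$. All estimates below refer to this sequence. We have~$\Lambda
= \lambda + O(\ln\lambda)$ and
\begin{equation}
\label{eq-counter}
\Delta \quad < \quad \Lambda \big( T^2 - (T-\sqrt\eps)^2 \big)
\enspace.
\end{equation}
Write~$\sigma = \diag(b_0,b_1)$ with~$b_0 \ge b_1$, and let~$p_0,p_1$
be the diagonal entries of~$\rho$ in this basis. Let~$\nu = 1-\eps$
and~$\ell(a,b) = a\ln(a/b) - a + b \ge 0$. By monotonicity of relative
entropy,
\begin{equation}
\label{eq-diagonal}
\Delta \;\ge\; \sum_i \ell(p_i,\nu b_i) + \ln\nu + 1 - \nu
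\;\ge\; \sum_i \ell(p_i,\nu b_i) - O(\eps) \enspace.
\end{equation}
In particular~$\Delta \ge -O(\eps)$, so eventually~$T \ge
\sqrt\eps/3$.

\emph{Step 1: the state~$\rho$ is nearly pure.} Let~$J = \set{i :
\kappa b_i < 2}$ and~$p = \sum_{i \in J} p_i$. We claim that~$T^2 \le
p$. If~$J$ is empty then~$T = 0$, and if~$J = \set{0,1}$ then~$p = 1$.
If~$J = \set{1}$, the choice~$\rho' = \density0$ gives
\begin{equation}
\label{eq-det}
T^2 \;\le\; p^2 + |\rho_{01}|^2 \;=\; p - \det\rho \enspace.
\end{equation}
Thus~$p \ge \eps/9$ and~$\ln(1/p) = O(\ln\lambda)$. By the log-sum
inequality,
\[
\sum_{i \in J} \ell(p_i,\nu b_i) \;\ge\; p\ln(p\kappa/4) - p
\;\ge\; p\Lambda - O(p\ln\lambda) \enspace.
\]
Combining this with~\eqref{eq-counter} and~\eqref{eq-diagonal}, we get
\[
\Lambda(p - T^2) + \Lambda(T-\sqrt\eps)^2
+ \sum_{i \notin J} \ell(p_i,\nu b_i) \quad = \quad O(p\ln\lambda)
\enspace.
\]
All three terms are non-negative. The first two show that~$p \sim T^2
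\sim \eps$. Hence eventually~$J = \set{1}$, and~$p = p_1$ is bounded
away from~$1$. The third term then gives~$b_0 \ge \lambda^{-O(1)}$,
so~$\kappa b_0 \to \infty$. By~\eqref{eq-det}, the smaller eigenvalue
of~$\rho$ is at most~$2\det\rho \le 2(p-T^2) =
O(p\ln\lambda/\lambda)$. Consequently
\[
-\tr\rho\ln\rho \;=\; O\big(p (\ln\lambda)^2/\lambda\big) \;=\; o(p)
\enspace.
\]

\emph{Step 2: a sharper bound on~$\Delta$.} By definition,
\[
\Delta \;=\; \tr\rho\ln\rho - p\ln b_1 + \nu b_1
+ \big[ \nu(b_0-1) - (1-p)\ln b_0 \big] \enspace.
\]
The minimum of the bracket over~$b_0 > 0$ is~$-\ell(1-p,\nu) \ge
-(p-\eps)^2/\nu$, and~$(p-\eps)^2 = o(p)$. So
\begin{equation}
\label{eq-sharp}
\Delta \quad \ge \quad p\, \big( \ln(1/b_1) - o(1) \big) \enspace.
\end{equation}

\emph{Step 3: a sharper bound on~$T$.} The support condition
gives~$b_1 > 0$. Let~$p' = b_1(\kappa - 1/b_0) \sim \kappa b_1$. Any
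state~$\omega$ with~$\omega_{11} \le p'$ has~$\tr\sigma^{-1}\omega \le
\kappa$, and hence~$\omega \preceq \kappa\sigma$. As~$T > 0$, we must
have~$p' < p$. Apply~\eqref{eq-lift} to the distribution~$(1-p',p')$
and use~$\sT \le \sqrt{1-\sF}$. This gives
\[
T \;\le\; \sqrt{p(1-p')} - \sqrt{p'(1-p)} \;\le\; \sqrt p\, (1-w)
\enspace, \qquad \text{where } w = \sqrt{p'(1-p)/p} \in (0,1) \enspace.
\]
So~$p \ge (1+2w)T^2$. In terms of~$w$, inequality~\eqref{eq-sharp}
reads~$\Delta \ge p(L - 2\ln w)$, where~$L = \lambda +
\ln\frac{1-\eps}{\eps} - o(1) \sim \lambda$. Using~$wL - \ln(wL) \ge
1$, we conclude that
\[
\Delta/T^2 \;\ge\; L + 2wL - 2\ln w \;\ge\; L + 2\ln L + 2
\;=\; \Lambda + \eta - o(1) \enspace.
\]
This contradicts~\eqref{eq-counter}.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-trace} for relative entropy}
Fix~$\eta > 0$ and let~$\kappa = \eps e^{x-2+2\eta}/((1-\eps)x^2)$.
In the limit~\eqref{eq-limit} we have~$1/\eps = O(x)$, so~$\lambda
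\sim x$. Eventually Lemma~\ref{lem-block} applies, with~$\Lambda = x +
\eta + o(1) \ge x$.

By Lemma~\ref{lem-qubits} and monotonicity of relative entropy, it
suffices to treat block diagonal~$\rho,\sigma$
with~$\sS(\rho\|\sigma) \le d$. We pad one-dimensional blocks with
zeros. Write the non-zero blocks of~$\rho$ as~$a_j\rho_j$
with~$\tr\rho_j = 1$, and the corresponding blocks of~$\sigma$
as~$a_j\sigma_j$. Let~$T_j$, $\Delta_j$, and a minimizer~$\rho_j'$ be
as in Lemma~\ref{lem-block}. Since~$\sum_j a_j = 1$ and~$\sum_j a_j
\tr\sigma_j \le 1$,
\[
\Lambda \Big( 2\sqrt\eps \sum_j a_j T_j - \eps \Big)
\;\le\; \sum_j a_j \Delta_j \;\le\; d \;\le\; \Lambda\eps \enspace.
\]
Thus~$\rho'' = \bigoplus_j a_j\rho_j' \preceq \kappa\sigma$ has trace
at most~$1$ and satisfies~$\tr(\rho-\rho'')_+ \le \sqrt\eps$. Some
convex combination~$\rho'$ of~$\rho''$ and~$\kappa\sigma$ has unit
trace. As~$\rho'' \preceq \rho' \preceq \kappa\sigma$, we
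have~$\sT(\rho,\rho') = \tr(\rho-\rho')_+ \le \sqrt\eps$.
Hence~$\Ktr_\sS \le \kappa$.

For the lower bound, take~$t$ as in~\eqref{eq-t} and~$r = e^{\eta -
d/t}$. Let~$\rho$ be the pure state~$\sqrt{1-t}\,\ket0 + \sqrt
t\,\ket1$, and let~$\sigma = \diag(1-r,r)$. Since~$1/t = O(x)$, we
have~$r = o(t)$. So~$\sS(\rho\|\sigma) = d - \eta t - (1-t)\ln(1-r)$
is eventually at most~$d$. Eventually we also have~$g(t) \le
\min\set{t,1-t}$. If a state~$\rho'$ has~$t' := \rho'_{11} < g(t)$,
then~$|\rho'_{01}| \le \sqrt{t'(1-t')} \le \sqrt{t(1-t)}$, and
\begin{align*}
\sT(\rho,\rho')^2 \;=\; (t-t')^2 + |\rho_{01} - \rho'_{01}|^2
\;&\ge\; (t-t')^2 + \big( \sqrt{t(1-t)} - \sqrt{t'(1-t')} \big)^2 \\
&=\; \sin^2\big( \arcsin\sqrt t - \arcsin\sqrt{t'} \big) \;>\; \eps
\enspace.
\end{align*}
Therefore~$\Ktr_\sS \ge g(t)/r \sim \eps e^{x-2-\eta}/((1-\eps)x^2)$.
As~$\eta$ is arbitrary, the two bounds match.
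\end{proofof}

For observational divergence, purity costs almost nothing. We take the
low-ratio outcomes of the extremal pair from Section~\ref{sec-obs},
and superpose each with a share of the remaining probability. The
shares are chosen to make~$\sT \le \sqrt{1-\sF}$ an equality.

\begin{proofof}{Theorem~\ref{thm-trace} for observational divergence}
The upper bound follows from Theorem~\ref{thm-obs}. For the lower
bound, fix~$z \in (0,1)$. Let~$d' = d(1-x^{-2})$, define~$u$ with~$d'$
in place of~$d$, and put
\[
y = x - 3 \enspace, \qquad \tau = d'/y \enspace, \qquad
\kappa = z^2/u(\tau) \;\sim\; z^2 e^{x-3}/x \enspace.
\]
It suffices to show that~$\Ktr_\sD \ge \kappa$ eventually.

\emph{The states.} Divide~$(0,\tau]$ into~$n$ equal intervals. For~$1
\le j \le n$, let~$p_j = \tau/n$, let~$q_j$ be the integral of~$u$
over the~$j$th interval, and let~$p_j' = \kappa q_j$. Then~$z_j :=
\sqrt{p_j'/p_j}$ lies in~$(0,z]$. Choose~$p_0,q_0,p_0'$ so
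that~$p,q,p'$ are distributions. Both~$q_0$ and~$p_0'$ exceed~$p_0$.
Let
\[
b = \sum_{j=0}^n \sqrt{p_j p_j'} \enspace, \qquad
\delta = \sqrt{1-b^2} \enspace, \qquad z_\pm = (1\pm\delta)/b \enspace.
\]
By~\eqref{eq-integrals}, $p_0' = 1 - z^2\tau/(1+y)$, and~$\sum_{j \ge
1} \sqrt{p_j p_j'} = (2z+o(1))\tau/y$ if we take~$n$ large enough in
terms of~$d,\eps$. Since~$\tau \to 0$ and~$4z - z^2 < 3$, eventually
\[
\delta^2 \;=\; \tau - (4z - z^2 + o(1))\frac\tau y
\;=\; \eps\Big( 1 + \frac{3 - 4z + z^2 + o(1)}{x} \Big) \;>\; \eps
\enspace.
\]
The numbers~$z_\pm$ have sum~$2/b$ and product~$1$. They tend to~$1$,
so eventually~$z < z_-$. The quantities~$e_j = \frac b2 (p_j + p_j') -
\sqrt{p_j p_j'}$, for~$0 \le j \le n$, sum to zero. For~$j \ge 1$ we
have~$e_j = \frac b2 p_j (z_j - z_-)(z_j - z_+) > 0$. Hence~$a_j =
-e_j/e_0$ is a distribution on~$\set{1,\dots,n}$. In the~$j$th summand
of a direct sum of~$n$ qubits, define
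\[
\psi_j = \big( \sqrt{a_j p_0},\, \sqrt{p_j} \big) \enspace, \qquad
\phi_j = \Big( \sqrt{a_j p_0'},\, \sqrt{p_j'} \Big) \enspace.
\]
Let~$\rho = \bigoplus_j \density{\psi_j}$ and~$\sigma = \bigoplus_j
\diag(a_j q_0, q_j)$.

\emph{The distance.} The vectors~$\phi_j,\psi_j$ are linearly
independent, so we may define a real matrix~$A_j$ by~$A_j\phi_j =
\psi_j$ and~$A_j\psi_j = \frac2b \psi_j - \phi_j$. Its eigenvalues
are~$z_\pm$. It is symmetric, because~$a_j e_0 + e_j = 0$ says
that~$\frac2b \braket{\phi_j}{\psi_j} - \norm{\phi_j}^2 =
\norm{\psi_j}^2$. Let~$\beta = \sqrt{p_0/p_0'} < 1$ and~$C_j =
\diag(\beta, 1/z_j)$. The~$2 \times 2$ matrix~$C_j - A_j$
annihilates~$\phi_j$, and has a positive diagonal entry as~$1/z_j >
z_+$. So~$A_j \preceq C_j$. For~$A = \bigoplus_j A_j$ and any
state~$\rho' \preceq \kappa\sigma$, we now have
\[
\tr A\rho' \;\le\; \beta + \sum_{j \ge 1} (1/z_j - \beta)\, p_j'
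\;=\; b \enspace, \qquad \tr A\rho \;=\; 2/b - b \enspace.
\]
It follows that~$\sT(\rho,\rho') \ge (2/b - 2b)/(z_+ - z_-) = \delta >
\sqrt\eps$.

\emph{The divergence.} It remains to check that~$\sD(\rho\|\sigma) \le
d$. Let~$M$ be a test with~$s := \tr M\rho$ greater than~$r := \tr
M\sigma > 0$. Let~$t = \sum_{j \ge 1} p_j M_j \le \tau$, where~$M_j$
is the second diagonal entry of the~$j$th diagonal block of~$M$.
Since~$u$ is increasing, $r \ge \int_0^t u$, so~$t\ln(t/r) \le d'$.
The triangle inequality, applied to the two components of the
vectors~$\psi_j$, and~$p_0 \le q_0$ give~$\sqrt s \le \sqrt t + \sqrt
r$. If~$r \le t x^{-6}$, then eventually
\[
s\ln(s/r) \;\le\; (1+x^{-3})^2 (d' + 2x^{-3}) \;\le\; d \enspace.
\]
Otherwise,
\[
s\ln(s/r) \;\le\; 4(t+r)\ln\big(1+\sqrt{t/r}\,\big)
\;\le\; 4\tau\ln(1+x^3) + 4\sqrt\tau \;=\; o(d) \enspace.
\]
Both estimates are uniform in~$M$, which finishes the proof.
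\end{proofof}

\section{An extension based on min-max duality}
\label{sec-process}

We now let the two states be produced by processes that interact with
an arbitrary second party. The aim is a single substate that works for
every behaviour of that party. For operators~$R,W \succeq 0$,
write~$R_W = \sqrt W R \sqrt W$.

If~$R$ is the Choi operator of a channel and~$W = \omega \otimes \rI$
for an input state~$\omega$, then~$R_W$ is the output of the channel
on a pure input entangled with a reference system. More generally, $R$
may represent a strategy with any number of rounds, and~$W$ may range
over the compact convex set of co-strategies~\cite{GW07,CDP09}. Up to
an isometry and a transpose convention, $R_W$ is then the final state
of the purified co-strategy.

The proof below approximates one dilation by another. This device has
been used for channels by Gao, Ji, and Liu~\cite{GJL26}, and
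Gour~\cite{Gour26b} gives related uniform approximations by
subchannels. We use it to transfer the optimal factors found above.

\begin{theorem}
\label{thm-process}
Let~$R,S \succeq 0$ be operators on~$\cH$ with~$\support(R) \subseteq
\support(S)$. Let~$\cW$ be a non-empty compact convex set of positive
semi-definite operators, and let~$d > 0$ and~$\eps \in (0,1)$. Suppose
that for every~$W \in \cW$, the operators~$R_W,S_W$ are states
with~$\sD(R_W\|S_W) \le d$. Then there is one operator~$R'$ with
\[
0 \;\preceq\; R' \;\preceq\; \kappa S \enspace, \qquad
\kappa = \frac{1+\sqrt\eps}{1-\sqrt\eps}\; K_\sD(d,\eps) \enspace,
\]
such that~$\tr R'_W \ge 1$ and~$\sF(R_W, R'_W/\tr R'_W) \ge 1-\eps$
for all~$W \in \cW$. The same holds with~$\sS$ in place of~$\sD$.
\end{theorem}
\begin{proof}
Let~$K$ be the relevant optimal factor and let~$b = \sqrt{1-\eps}$.
With~$\norm{\cdot}_2$ the Hilbert--Schmidt norm, consider
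\[
h(X,W) \;=\; \big\| \sqrt W \sqrt R - \sqrt W \sqrt S X \big\|_2^2
\enspace, \qquad \norm{X} \le b\sqrt K, \quad W \in \cW \enspace.
\]
This is convex in~$X$ and linear in~$W$. Fix~$W$, and take a
state~$\rho' \preceq K S_W$ with~$\sF(R_W,\rho') \ge b^2$. By the
Uhlmann theorem, $\rho' = ZZ^\dagger$ for some~$Z$ with~$\tr Z^\dagger
\sqrt W \sqrt R \ge b$. Let~$C = \sqrt W \sqrt S$, with
pseudo-inverse~$C^+$. Since~$ZZ^\dagger \preceq K CC^\dagger$, the
operator~$X = bC^+Z$ satisfies~$CX = bZ$ and~$\norm X \le b\sqrt K$.
For this choice, $h(X,W) \le 1 + b^2 - 2b^2 = \eps$.

By Theorem~\ref{thm-minimax}, one~$X$ satisfies~$h(X,W) \le \eps$ for
all~$W$. Let~$R' = \sqrt S X X^\dagger \sqrt S/(1-\sqrt\eps)^2$, so
that~$R' \preceq \kappa S$. A vector within distance~$\sqrt\eps$ of a
unit vector has length at least~$1-\sqrt\eps$, and after normalization
its squared overlap with that vector is at least~$1-\eps$. Applying
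this to the purifications~$\sqrt W \sqrt S X$ and~$\sqrt W \sqrt R$
gives both claims.
\end{proof}

For strategies, the pair~$\set{R'/\kappa,\, S - R'/\kappa}$ describes
an implementation of~$S$ that ends with a private two-outcome
measurement~\cite{GW07}. Whatever the other party does, the first
outcome has probability at least~$1/\kappa$. Conditioned on it, the
state of that party has fidelity at least~$1-\eps$ with the state
that~$R$ would have produced. The operator~$R'$ need not be trace
preserving. The case~$\cW = \set{\rI}$ shows that~$\kappa$ is optimal
up to the factor~$(1+\sqrt\eps)/(1-\sqrt\eps)$.

\section{Conclusion}

For fidelity, Theorems~\ref{thm-obs} and~\ref{thm-rel} give the best
dimension-free factor in the Quantum Substate Theorem at every value
of the parameters. They also show that observational divergence and
relative entropy, which lead to the same exponent, lead to different
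orders of magnitude for the success probability.

For trace distance our results are asymptotic. We have not determined
the exact factors, nor the asymptotics of~$\Ktr_\sD$ at fixed error.
Lemma~\ref{lem-qubits} reduces both questions to direct sums of
qubits. The same reduction is available for any divergence that is
monotone under channels.

\end{document}
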